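# Prediction-Free Dispatch for the Agile Virtual Power Plant with Concave Power Tapers

Claude

*Autonomous unpublished manuscript*

**Abstract—** When all imbalances have the same sign, lossless storage units with constant power limits can be dispatched optimally without prediction. The power limit of a battery, however, tapers off as the battery fills. This paper extends the result to lossless units whose power limit is any positive, continuous, concave and nondecreasing function of the remaining headroom.

Suppose that each power limit varies by a factor of at most $R$. It is proved that a prediction-free strategy whose power limits are multiplied by $1+\sqrt{\ln R}$ serves at least as much energy as any dispatch with the original limits and perfect prediction. No extra energy capacity is used, and the number of units and the horizon are arbitrary. The strategy solves one separable convex program per sample. A two-unit example shows that a factor of $\frac12+\sqrt{\ln R}-o(1)$ can be necessary as $R\to\infty$. We also characterize the portfolios that need no extra power from any initial state.

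## I. INTRODUCTION

A power system with much renewable production must absorb imbalances that nobody has forecast. A Virtual Power Plant does so by dividing each imbalance among flexible consumers, called local units. The division matters, because it determines what the units can absorb later.

Petersen, Bendtsen and Stoustrup [1] model the units as integrators with constant power and energy limits. For nonnegative imbalances, they prove that solving a quadratic program at each sample is optimal whatever the future brings. The program favors the units that could run longest at full power.

The same priority rule is studied by Evans, Tindemans and Angeli [2] and by Cruise and Zachary [3]. Zachary et al. [4] unify these results and point to earlier work in water management. Their Theorem 2.1 states that the rule minimizes unserved energy over every horizon, even when the requests cannot all be met. This is the closest earlier result, and it also assumes constant power limits. Partial availability is treated in [5], and [6] shows that no causal optimal strategy exists for a broader class of flexible consumers.

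Constant power limits are restrictive. A battery in its constant-voltage phase accepts less and less power as it fills, and charge-dependent limits appear in models such as [7]. With such a *taper*, using a unit consumes both its headroom and its future power. We know of no counterpart of the theorems in [1] and [4] for units with different tapers.

We measure the value of prediction by the factor on the power limits that replaces it. This idea, resource augmentation, is due to Kalyanasundaram and Pruhs [8], and it is applied to vehicle charging with deadlines in [9]. Our proofs use prices chosen after the event, as in the Lagrangian approach of [3] and the dual fitting of [10].

This paper makes three contributions, all for lossless units, nonnegative imbalances and positive concave tapers.

1. A power factor $s\ge1$ replaces prediction whenever each power limit varies by a factor of at most $se^{(s-1)^2}$ (Theorem 1). The case $s=1$ contains the main theorem of [1].
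2. No extra power is needed, from any initial state, if and only if certain sequences of taper slopes never cross (Theorem 2).
3. As the range of the tapers grows, the factor $1+\sqrt{\ln R}$ is optimal up to an additive $\frac12+o(1)$ (Theorem 3). The two direct extensions of the rule in [1]–[4] need a factor of at least $(\frac12-o(1))\ln R$.

Section II states the problem. Section III constructs the strategies and proves their guarantees. Section IV derives the lower bounds from an example, and Section V discusses what remains open.

## II. PROBLEM FORMULATION

### A. Tapered Local Units

The sample time is 1. The state of a unit is its *headroom* $x=\overline E-E$, where $E$ is its energy level. For discharging units, read $x$ as the stored energy. We omit the unit index $i$ when only one unit is involved.

**Definition 1 (Tapered Local Unit):** A tapered local unit has a capacity $\overline E>0$ and a continuous, concave, nondecreasing *taper* $p:[0,\overline E]\to(0,\infty)$. Its *range* is $p(\overline E)/p(0)$. For a *power factor* $s\ge1$, an *$s$-schedule* satisfies

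$$x(k+1)=x(k)-u(k),\qquad 0\le u(k)\le\min\{x(k),\,s\,p(x(k))\}.\tag{1}$$

A 1-schedule is called *nominal*.

The units of [1] are those of range 1. Put

$$\tau(x)=\frac{x}{p(x)},\qquad g_s(x)=(x-sp(x))^+,\qquad g=g_1,\qquad f(x)=x-g(x)=\min\{x,p(x)\}.$$

Since $p$ is concave and $p(0)>0$, the function $\tau$ is continuous and strictly increasing. The function $g_s$ is convex and nondecreasing. It vanishes where $\tau\le s$ and is strictly increasing where $\tau\ge s$. The function $f$ is concave, with $0\le f'\le1$. Throughout, primes denote right derivatives on $[0,\overline E)$.

### B. Imbalance Compensation Problem for Tapered Local Units

A portfolio of $N$ units receives requests $d(k)\ge0$, $k=0,\dots,K$. A *dispatch* consists of one schedule per unit, with $\sum_iu_i(k)\le d(k)$. It *meets* a request if equality holds. A request sequence is *feasible* if some nominal dispatch meets all its requests. With power factor $s$, the reserve is

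$$P_{Reserve}(k)=\sum_{i=1}^N\min\{x_i(k),\,s\,p_i(x_i(k))\}.$$

**Definition 2 ($s$-Optimal Strategy):** A strategy is *prediction-free* if its decision at sample $k$ depends only on the units, the initial state and $d(0),\dots,d(k)$. Such a strategy is *$s$-optimal* if it produces $s$-schedules $u_i$ with

$$\sum_{k=0}^K\sum_{i=1}^Nu_i(k)\ \ge\ \sum_{k=0}^K\sum_{i=1}^Nv_i(k)\tag{2}$$

for every initial state, horizon and request sequence, and every nominal dispatch $v$ from the same initial state.

Let $s^*(R)$ be the infimum of all $s\ge 1$ such that every portfolio of units of range at most $R$ has an $s$-optimal strategy.

**Remark 1 (Optimization Target):** The objective in [1] is the sum of the reserves along a feasible request sequence. Property (2) controls each term of this sum. Indeed, suppose that $v$ meets $d(0),\dots,d(k-1)$, and replace $d(k)$ by the nominal reserve of $v$ at sample $k$. The resulting sequence is feasible up to sample $k$, so an $s$-optimal strategy meets it. The replacement does not alter the state of the strategy at sample $k$. Its reserve there is therefore at least the nominal reserve of $v$.

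## III. OPTIMAL DISPATCH STRATEGY

We first reduce (2) to an inequality for each unit separately. We then verify that inequality for arbitrary concave tapers, and finally determine when $s=1$ is possible.

### A. Prices and Marginal Values

Given prices $\mu_0,\dots,\mu_K\in[0,1]$, let $W_k(x)$ be the largest revenue $\sum_{j=k}^K\mu_jv(j)$ of a nominal schedule with headroom $x$ at sample $k$. Then $W_{K+1}=0$ and

$$W_k(x)=\mu_kx+\max_{g(x)\le y\le x}\,[\,W_{k+1}(y)-\mu_ky\,].\tag{3}$$

The prices serve only in the analysis, so they may depend on the whole request sequence.

**Lemma 1:** Let $u$ be a dispatch by $s$-schedules. Suppose that $\mu_k=1$ whenever $u$ does not meet $d(k)$, and that

$$\sum_{k=0}^K\mu_ku_i(k)\ge W_{i,0}(x_i(0))\quad\text{for every }i.\tag{4}$$

Then (2) holds for every nominal dispatch $v$.

*Proof:* Put $\Delta_k=\sum_i(u_i(k)-v_i(k))$. By (4), $\sum_k\mu_k\Delta_k\ge0$. If $\mu_k<1$, then $u$ meets $d(k)$, so $\Delta_k\ge0$. Hence also $\sum_k(1-\mu_k)\Delta_k\ge0$. Add the two inequalities. ∎

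**Lemma 2:** Each $W_k$ is continuous and concave. The marginal values $D_k=W_k'$ lie in $[0,1]$ and satisfy $D_{K+1}=0$ and

$$D_k(x)=\max\Big\{D_{k+1}(x),\ \mu_k-(1-f'(x))\big(\mu_k-D_{k+1}(g(x))\big)^+\Big\}.\tag{5}$$

*Proof:* The constraints (1) are jointly convex in the initial headroom and the schedule, so $W_k$ is concave. Assume inductively that $W_{k+1}$ is continuous, and let $y^*$ maximize the bracket in (3) over $[0,\overline E]$. Then $D_{k+1}\ge\mu_k$ on $[0,y^*)$ and $D_{k+1}\le\mu_k$ on $[y^*,\overline E)$. The maximum in (3) is attained at the point of $[g(x),x]$ nearest to $y^*$, so $W_k$ is continuous.

Each of the following cases persists on a right neighborhood of $x$.

- If $x<y^*$, then $D_k(x)=D_{k+1}(x)\ge\mu_k$.
- If $g(x)<y^*\le x$, then $D_k(x)=\mu_k$, and $D_{k+1}(x)\le\mu_k\le D_{k+1}(g(x))$.
- If $y^*\le g(x)$, then $W_k(x)=\mu_kf(x)+W_{k+1}(g(x))$. Thus $D_k(x)=f'(x)\mu_k+(1-f'(x))D_{k+1}(g(x))$, and $D_{k+1}(x)\le D_{k+1}(g(x))\le\mu_k$.

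In each case (5) holds, and it implies $0\le D_k\le1$. ∎

### B. Arbitrary Concave Tapers

**Definition 3 (Tapered Agility Factor):** For a fixed $s\ge1$, let

$$\mathcal K(x)=\begin{cases}\tau(x),&\tau(x)\le s,\\ \max\{\tau(x),\ 1+\mathcal K(g_s(x))\},&\tau(x)>s.\end{cases}\tag{6}$$

The recursion terminates, since each step reduces $x$ by at least $p(0)$. In words, the unit runs at full power for some number of samples, and its remaining duration is then estimated from its nominal power at that point. The factor $\mathcal K$ is the largest total obtained in this way. For a constant taper $\overline P$ it equals $x/\overline P$, the Agility Factor of [1].

For $\theta>0$, put $h(\theta)=\min\{1,(s-1)/\theta\}$.

**Lemma 3:** The following hold.

(a) $\mathcal K$ is continuous and strictly increasing, $\mathcal K(0)=0$, and $\mathcal K\ge\tau$.

(b) If $g_s(x)>0$, then $\mathcal K(g_s(x))\le\mathcal K(x)-1$.

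(c) $\mathcal K(g(x))\ge\mathcal K(x)-1$.

(d) Suppose that the range is at most $se^{(s-1)^2}$. If $x<\overline E$ and $\mathcal K(x)>1$, then $f'(x)\le h(\mathcal K(x))$.

*Proof:* (a) The two expressions in (6) agree where $\tau(x)=s$. Since $g_s(x)\le(x-p(0))^+$, continuity and strict monotonicity follow by induction over the intervals $[0,np(0)]\cap[0,\overline E]$. The rest of (a), and also (b), is immediate from (6).

(c) If $\tau(x)\le1$, then $\mathcal K(x)\le1$ and there is nothing to prove. Otherwise

$$\mathcal K(g(x))\ge\frac{x-p(x)}{p(g(x))}\ge\tau(x)-1,\qquad \mathcal K(g(x))\ge\mathcal K(g_s(x)).$$

So every entry in (6) is at most $1+\mathcal K(g(x))$.

(d) Since $\mathcal K(x)>1$, we have $\tau(x)>1$. Hence $b:=f'(x)$ equals $p'(x)$, and concavity gives

$$p(y)-p(w)\ge b(y-w),\qquad 0\le w\le y\le x.\tag{7}$$

Unrolling (6) gives $\mathcal K(x)=n+\tau(z)$ for some $n\ge0$, where $z=g_s^n(x)>0$. Let $R$ be the range and put $r=p(z)/p(0)$.

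If $y\le x$ and $g_s(y)>0$, then (7) gives $p(g_s(y))\le(1-sb)p(y)\le e^{-sb}p(y)$. Therefore $nsb\le\ln(p(x)/p(z))\le\ln(R/r)$. Also by (7), $b\tau(z)\le1-1/r$. Together,

$$sb\,\mathcal K(x)\le\ln R-\ln r+s-\frac sr .$$

The right side is largest at $r=s$, so

$$sb\,\mathcal K(x)\le\ln(R/s)+s-1\le(s-1)^2+(s-1)=s(s-1).$$

As $b\le1$, this proves (d). ∎

The strategy solves the following program at each sample:

$$\begin{aligned}\min_{u_1,\dots,u_N}\quad&\sum_{i=1}^N\int_0^{x_i(k)-u_i}\mathcal K_i(z)\,dz\\ \text{s.t.}\quad&0\le u_i\le\min\{x_i(k),\,s\,p_i(x_i(k))\},\\ &\sum_{i=1}^Nu_i=\min\{d(k),\,P_{Reserve}(k)\}.\end{aligned}\tag{8}$$

For constant tapers, $s=1$ and $d(k)\le P_{Reserve}(k)$, this is the quadratic program of [1].

**Lemma 4:** Program (8) has a unique solution. There is a level $\ell_k\ge0$ such that, for every $i$,

$$\begin{aligned}\mathcal K_i(x_i(k+1))<\ell_k&\ \Longrightarrow\ u_i(k)=0,\\ \mathcal K_i(x_i(k+1))>\ell_k&\ \Longrightarrow\ x_i(k+1)=g_{s,i}(x_i(k)).\end{aligned}\tag{9}$$

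If $d(k)$ is not met, one may take $\ell_k=0$.

*Proof:* For $\ell\ge0$, let $z_i(\ell)$ minimize the strictly convex function $\int_0^z\mathcal K_i-\ell z$ over $[g_{s,i}(x_i(k)),x_i(k)]$. This minimizer is continuous in $\ell$. It is the left endpoint for $\ell=0$ and the right endpoint for large $\ell$.

Hence $u_i=x_i(k)-z_i(\ell_k)$ has the required sum for some $\ell_k$, and $\ell_k=0$ works if the whole reserve is required. This $u$ minimizes the Lagrangian, so it solves (8), uniquely by strict convexity. The first-order conditions for $z_i(\ell_k)$ give (9). ∎

Thus (8) reduces to a search for one scalar. Now fix a run of the strategy and its levels, with $\ell_k=0$ whenever $d(k)$ is not met. We take the prices from the marginal values of a fictitious unit. At full power its Agility Factor $\theta$ falls by one per sample, and its taper has slope $h(\theta)$.

**Definition 4 (Reference Prices):** Let $\varphi_{K+1}(0)=1$ and $\varphi_{K+1}(\theta)=0$ for $\theta>0$. For $k=K,\dots,0$, put $\mu_k=\varphi_{k+1}(\ell_k)$ and

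$$\varphi_k(\theta)=\begin{cases}\varphi_{k+1}(\theta),&0\le\theta\le\ell_k,\\ \mu_k,&\ell_k<\theta\le\ell_k+1,\\ \mu_k-(1-h(\theta))\big(\mu_k-\varphi_{k+1}(\theta-1)\big),&\theta>\ell_k+1.\end{cases}\tag{10}$$

By induction, $\varphi_k$ is nonincreasing, takes values in $[0,1]$, and satisfies $\varphi_k(0)=1$ and $\varphi_k\ge\varphi_{k+1}$. Indeed, both factors of the product in the last line are nonnegative and nondecreasing in $\theta$, and that line lies between $\varphi_{k+1}(\theta-1)$ and $\mu_k$. In particular, $\mu_k=1$ whenever $d(k)$ is not met.

In the next two lemmas, $W_k$ and $D_k$ refer to these prices.

**Lemma 5:** For a unit of range at most $se^{(s-1)^2}$, we have $D_k(x)\le\varphi_k(\mathcal K(x))$ for all $k$ and all $x<\overline E$.

*Proof:* We use backward induction, the case $k=K+1$ being clear. Put $\theta=\mathcal K(x)$. The first entry in (5) is at most $\varphi_{k+1}(\theta)\le\varphi_k(\theta)$. The second entry is at most $\mu_k$, which is at most $\varphi_k(\theta)$ if $\theta\le\ell_k+1$.

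Suppose that $\theta>\ell_k+1$. By induction and Lemma 3(c),

$$D_{k+1}(g(x))\le\varphi_{k+1}(\theta-1)\le\mu_k.$$

By Lemma 3(d), $1-f'(x)\ge1-h(\theta)\ge0$. So the second entry in (5) is at most the last line of (10). ∎

**Lemma 6:** Consider a unit of range at most $se^{(s-1)^2}$ in the fixed run. Put $U_k=\sum_{j=k}^K\mu_ju(j)$ and $\lambda_k=\varphi_k(\mathcal K(x(k)))$. Then, for $k=0,\dots,K+1$,

$$U_k\ \ge\ W_k(y)+\lambda_k\,(x(k)-y)\qquad\text{for all }y\in[0,\overline E].\tag{11}$$

*Proof:* For $k=K+1$, both revenues vanish, and $\lambda_{K+1}=0$ unless $x(K+1)=0$. So (11) holds. Assume it for $k+1$, and write $x=x(k)$, $x^+=x(k+1)$, $u=u(k)$ and $\mu=\mu_k$.

If $y>x$, concavity and Lemma 5 give $W_k(y)+\lambda_k(x-y)\le W_k(x)$. It therefore suffices to treat $y\le x$.

Choose a nominal first step $v$ with $W_k(y)=\mu v+W_{k+1}(y-v)$. Then $0\le v\le p(y)\le p(x)$. The induction hypothesis at the point $y-v$ gives

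$$\begin{aligned}U_k&\ge\mu u+W_{k+1}(y-v)+\lambda_{k+1}(x-u-y+v)\\&=W_k(y)+(\mu-\lambda_{k+1})(u-v)+\lambda_{k+1}(x-y).\end{aligned}$$

It remains to show that

$$(\mu-\lambda_{k+1})(u-v)\ \ge\ (\lambda_k-\lambda_{k+1})(x-y).\tag{12}$$

*Case 1: $\mathcal K(x^+)<\ell_k$.* By (9), $u=0$. Then (10) gives $\lambda_k=\lambda_{k+1}\ge\mu$. The left side of (12) is nonnegative and the right side is zero.

*Case 2: $\mathcal K(x^+)=\ell_k$.* Here $\lambda_{k+1}=\mu$ and $\lambda_k\le\varphi_k(\ell_k)=\mu$. The left side is zero and the right side is nonpositive.

*Case 3: $\mathcal K(x^+)>\ell_k$.* By (9), $x^+=g_s(x)>0$, so $u=sp(x)$. Put $\theta=\mathcal K(x)$. Lemma 3(b) gives $\theta-1\ge\mathcal K(x^+)>\ell_k$, and hence $\varphi_{k+1}(\theta-1)\le\lambda_{k+1}\le\mu$. The last line of (10) now yields

$$\lambda_k-\lambda_{k+1}\le h(\theta)(\mu-\lambda_{k+1}).$$

Since $\theta\ge x/p(x)$, we also have

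$$h(\theta)(x-y)\le\frac{(s-1)x}{\theta}\le(s-1)p(x)\le u-v.$$

As $x-y\ge0$ and $\mu-\lambda_{k+1}\ge0$, these two inequalities give (12). ∎

**Theorem 1:** Let $s\ge1$, and let every tapered local unit in the portfolio have range at most $se^{(s-1)^2}$. Then solving (8) at each sample is an $s$-optimal strategy. In particular,

$$s^*(R)\le1+\sqrt{\ln R}\qquad\text{for all }R\ge1.$$

*Proof:* Program (8) uses only the current state and request. For any run, take the prices of Definition 4. Lemma 6 with $k=0$ and $y=x_i(0)$ gives (4), and Lemma 1 gives (2). Finally, $s=1+\sqrt{\ln R}$ satisfies $se^{(s-1)^2}\ge R$. ∎

For example, $s=2$ covers ranges up to 5.4, $s=3$ covers ranges up to 163, and $s=4$ covers ranges up to 32,000. A taper that falls all the way to zero can be handled at a small loss of energy.

**Corollary 1:** Allow $p_i(0)=0$ in Definition 1, with $p_i$ positive elsewhere, and let $0<\varepsilon<1$. There is a prediction-free strategy with power factor $1+\sqrt{\ln(1/\varepsilon)}$ that serves at least $1-\varepsilon$ times the energy served by any nominal dispatch.

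*Proof:* Ignore units without initial headroom. Replace a unit with initial headroom $x_0>0$ by one with capacity and initial headroom $(1-\varepsilon)x_0$ and taper $q(x)=p(x+\varepsilon x_0)$. By concavity, its range is at most $1/\varepsilon$. Its $s$-schedules are also $s$-schedules of the original unit.

If $v$ is a nominal schedule of the original unit with headrooms $y\le x_0$, then $(1-\varepsilon)v\le p(y)\le q((1-\varepsilon)y)$. So $(1-\varepsilon)v$ is nominal for the new unit. Apply Theorem 1 to the new units. ∎

### C. Optimality Without Extra Power

**Definition 5 (Non-Crossing Portfolio):** The *slope sequence* $\sigma_i(x)$ of unit $i$ at $x<\overline E_i$ has entries

$$\sigma_{i,n}(x)=f_i'(g_i^n(x)),\qquad n=0,1,\dots$$

A portfolio is *non-crossing* if, for all $i\ne j$ and all $x<\overline E_i$, $z<\overline E_j$, either $\sigma_i(x)\le\sigma_j(z)$ entrywise or $\sigma_i(x)\ge\sigma_j(z)$ entrywise.

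The slope sequence lists the slopes that the unit encounters at full nominal power. Its entries are nondecreasing in $n$ and equal 1 for $n\ge\overline E_i/p_i(0)$. Each entry is nonincreasing and right-continuous in $x$. Hence

$$\widetilde{\mathcal K}_i(x)=\sum_{n\ge0}\big(1-\sigma_{i,n}(x)\big)$$

is bounded, nondecreasing and right-continuous.

**Lemma 7:** (a) If $\sigma_i(x)\le\sigma_j(z)$ entrywise, then $D_{i,k}(x)\le D_{j,k}(z)$ for all prices and all $k$.

(b) Let $0<c<1$, and take $K=n$ and the prices $(c,\dots,c,1)$. Then $D_0(x)\ge c$ if and only if $\sigma_n(x)\ge c$.

*Proof:* (a) The right side of (5) is nondecreasing in each of $f'(x)$, $D_{k+1}(x)$ and $D_{k+1}(g(x))$. The sequence $\sigma(g(x))$ is $\sigma(x)$ with its first entry removed. Backward induction gives the claim.

(b) For $n=0$, (5) gives $D_0=f'$. For $n\ge1$, apply the induction hypothesis to $D_1$. If $\sigma_n(x)\ge c$, then $D_1(g(x))\ge c$, and the second entry in (5) equals $c$. If $\sigma_n(x)<c$, then $D_1(x)\le D_1(g(x))<c$ and $f'(x)<1$, so both entries are below $c$. ∎

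**Theorem 2:** For a portfolio of tapered local units, the following are equivalent.

(i) The portfolio is non-crossing.

(ii) A 1-optimal strategy exists.

(iii) Some prediction-free strategy with nominal schedules meets every feasible request sequence, from every initial state.

If (i) holds, a 1-optimal strategy is obtained by taking any solution of (8), with $s=1$ and $\widetilde{\mathcal K}_i$ in place of $\mathcal K_i$.

*Proof:* (i) ⇒ (ii). Fix a run of the stated strategy. We choose prices backward, so suppose that $\mu_{k+1},\dots,\mu_K$ are given. Write $x_i=x_i(k)$ and $x_i^+=x_i(k+1)$. Define the used and the spare headroom of unit $i$ as

$$A_i=[x_i^+,x_i),\qquad B_i=[g_i(x_i),x_i^+).$$

We claim that $\sigma_i(z)\le\sigma_j(w)$ whenever $z\in A_i$ and $w\in B_j$. For $i=j$ this holds because $w<z$. For $i\ne j$, a small amount of load can be moved from $i$ to $j$, so optimality in (8) gives

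$$\widetilde{\mathcal K}_i(z)\ge\widetilde{\mathcal K}_i(x_i^+)\ge\lim_{y\uparrow x_j^+}\widetilde{\mathcal K}_j(y)\ge\widetilde{\mathcal K}_j(w).$$

If the claim failed, (i) would give $\sigma_i(z)\ge\sigma_j(w)$ with one entry strictly larger. This would contradict the last display.

Let $\mu_k$ be the infimum of $D_{j,k+1}(w)$ over all $j$ and all $w\in B_j$, with $\mu_k=1$ if every $B_j$ is empty. In particular, $\mu_k=1$ if $d(k)$ is not met. By the claim and Lemma 7(a), $D_{i,k+1}\le\mu_k$ on $A_i$, while $D_{i,k+1}\ge\mu_k$ on $B_i$. So $x_i^+$ attains the maximum in (3), that is,

$$W_{i,k}(x_i)=\mu_ku_i(k)+W_{i,k+1}(x_i^+).$$

Summing over $k$ gives (4), and Lemma 1 applies.

(ii) ⇒ (iii). This follows from (2).

(iii) ⇒ (i). Suppose that $\sigma_{i,n}(x)<\sigma_{j,n}(z)$ and $\sigma_{i,m}(x)>\sigma_{j,m}(z)$, with $i\ne j$. By right-continuity and Lemma 7(b), there are an $\eta>0$ and two price lists with the following property. Under the first list, every value of $D_{i,0}$ on $[x,x+\eta)$ is below every value of $D_{j,0}$ on $[z,z+\eta)$. Under the second list, the order is reversed. We may take

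$$\eta\le\min\{p_i(0),\,p_j(0),\,\overline E_i-x,\,\overline E_j-z\}.$$

Start units $i$ and $j$ with headrooms $x+\eta$ and $z+\eta$, and all other units with none. Request $\eta$, which either unit can absorb alone. A strategy as in (iii) meets this request. Let $\alpha$ be the amount it gives to $j$.

Suppose that $\alpha>0$, and apply the first price list to the subsequent samples. The state reached by giving everything to $i$ can earn more than the state reached by the strategy. The difference is

$$\int_{z+\eta-\alpha}^{z+\eta}D_{j,0}-\int_x^{x+\alpha}D_{i,0}>0.$$

Continue the request sequence with the sum of the revenue-maximizing schedules from the better state. The whole sequence is feasible. The strategy cannot meet it, since doing so would earn more than its state allows. If $\alpha=0$, exchange $i$ and $j$ and use the second list. Either way, (iii) fails. ∎

**Remark 2 (Which Portfolios Cross):** Scaled copies $p_i(x)=a_i\,p(x/a_i)$ of one taper have slope sequences $\sigma(x/a_i)$, which are all comparable. Such a portfolio needs no extra power, whatever its range.

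In contrast, a constant taper with $\overline E>\overline P$ has $(0,1,1,\dots)$ among its slope sequences. It crosses every unit that has a state with $f'(x)>0$ and $f'(g(x))<1$. Adding one such unit to the setting of [1] can therefore destroy exact optimality.

## IV. TWO-UNIT EXAMPLE

Fix $R>1$, $s\ge1$ and $t>0$. Put $S=R-1$ and let $n$ be a large integer. Table I specifies two units.

| | Capacity and initial headroom | Taper | Range |
|---|---|---|---|
| $LU_1$ | $S$ | $t(1+x)/n$ | $R$ |
| $LU_2$ | $S$ | $S/n$ | $1$ |

TABLE I: One affine and one constant taper.

The request sequence begins with an *opening* of equal requests that total $S$, each at most $\min\{t,S\}/n$. Every division of the opening between the two units is nominally feasible.

**Lemma 8:** Suppose that a prediction-free strategy with power factor $s$ meets every feasible request sequence for Table I. Let $a$ be the headroom that it leaves in $LU_1$ after the opening. For all sufficiently large $n$,

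$$1+a\le(1-st/n)^{-n},\tag{13}$$

$$s(1+a)\ge R-\frac{(s-1)S}{t}-\frac Sn.\tag{14}$$

*Proof:* We consider two endings. The value of $a$ is the same for both.

The *long ending* consists of $n$ requests of size $S/n$. It is feasible: give the opening to $LU_1$ and the ending to $LU_2$. The requests total $2S$, so the strategy must use all the headroom of $LU_1$. At each sample, $1+x_1$ is multiplied by at least $1-st/n$. This gives (13).

The *peak ending* is a single request of size $[t(R-S/n)+S]/n$. To see that it is feasible, give $S/n$ of the opening to $LU_1$ and the rest to $LU_2$. The headrooms are then $S-S/n$ and $S/n$, and for large $n$ the nominal reserve equals the request. The reserve of the strategy is at most $s[t(1+a)+S]/n$. This gives (14). ∎

**Theorem 3:** For every $R>1$, the number $s=s^*(R)$ satisfies

$$R\le1+(s^2+1)\big(se^{s^2-s+1-1/s}-1\big).\tag{15}$$

Consequently $s^*(R)>1$ for every $R>1$, and as $R\to\infty$,

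$$\sqrt{\ln R}+\tfrac12-o(1)\ \le\ s^*(R)\ \le\ \sqrt{\ln R}+1.$$

The lower bounds hold already for two units and feasible request sequences.

*Proof:* Let $s>s^*(R)$. Combining (13) and (14) and letting $n\to\infty$ gives

$$R-\frac{(s-1)S}{t}\le se^{st}\qquad\text{for every }t>0.$$

Take $t=(s-1)(1+s^{-2})$. The left side becomes $1+S/(s^2+1)$, and $st=s^2-s+1-1/s$. This is (15), and we may let $s\downarrow s^*(R)$.

At $s=1$ the right side of (15) equals 1, so $s^*(R)>1$. Taking logarithms in (15) and using the upper bound of Theorem 1, we get

$$\big(s^*(R)-\tfrac12\big)^2\ge\ln R-O(\ln\ln R),$$

which gives the asymptotic lower bound. ∎

**Remark 3 (Direct Extensions of the Known Rule):** The rule of [1]–[4] has two obvious readings for tapered units. One replaces $\mathcal K$ in (8) by $\tau(x)=x/p(x)$. The other uses the filling time $T(x)=\int_0^xdz/p(z)$. Both need $s\ge(\frac12-o(1))\ln R$ in the worst case.

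Lemma 4 holds for either index, with the same proof. If a unit is used during the opening, then its index at the end of the opening is at least that of the other unit. Indeed, at the last sample where it is used, the power limit of the other unit is slack, so (9) orders the two indices. Afterwards only the other index falls.

For $\tau$, take $t=2$. The index of $LU_1$ is below $n/2$, and that of $LU_2$ is $n(S-a)/S$. So $a\ge S/2$, which is also true if $LU_1$ is unused. Letting $n\to\infty$ in (13) gives $s\ge\frac12\ln(R/2)$.

For $T$, take $t=\frac12\ln R$. The index of $LU_1$ is $(n/t)\ln(1+a)$, and that of $LU_2$ is at most $n$. So $1+a\le\sqrt R$, which is also true if $LU_2$ is unused. Letting $n\to\infty$ in (14) gives $s(R^{-1/2}+2/\ln R)\ge1$.

**Remark 4 (Concavity Is Needed):** Without concavity, the power factor can be forced to satisfy $s(s+1)\ge R$. Choose $st<b<S$. Replace $p_1$ by a continuous nondecreasing function that equals $t/n$ on $[0,b]$ and $Rt/n$ at $S$.

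If $a>b$, the long ending leaves at least $b-sRt/n-st$ in $LU_1$, which is positive for large $n$. So $a\le b$. A single request of size $Rt/n$ after the opening is feasible, since the opening can be given to $LU_2$. Meeting it requires $s(t+S)\ge Rt$. Now let $t\uparrow S/s$.

## V. DISCUSSION

For lossless units with positive concave tapers and nonnegative imbalances, the optimality theorem of [1] extends, for all initial states, exactly to the non-crossing portfolios. For arbitrary portfolios of range at most $R$, the worst-case power factor that replaces perfect prediction is $\sqrt{\ln R}+O(1)$. This is achieved by a program of the same form as in [1], with a new Agility Factor. Since scaling a taper preserves its range, Theorem 1 also applies to fixed hardware: the strategy matches every dispatcher with perfect prediction whose power limits are divided by $s$.

The exact value of $s^*(R)$ remains open, and the bounds in Theorem 3 differ by $\frac12+o(1)$. Imbalances of both signs, self-discharge, availability windows and minimum runtimes are not covered. It would also be useful to know what fraction of the optimal served energy can be guaranteed for crossing portfolios without any extra power.
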